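# Closed-Loop Robust Inventory Theory: An Exact Linear Program for Supply Trees under Term-by-Term Worst-Case Costs

Claude

*Autonomous unpublished manuscript*

Bertsimas and Thiele (2006) showed that robust inventory planning on a supply tree is a linear program when all orders are fixed at time 0. We solve their problem when orders may be arbitrary functions of past demand. As in their model, each store has its own uncertainty set, shortages are backlogged, costs and storage limits apply to echelon stock, and each cost term is charged at its own worst case. The network may be any capacitated distribution or assembly system with lead times, no choice of supplier, and at most one directed path between any two installations. For polytopal demand sets, the optimum over all nonanticipative policies is the value of a linear program with $O(NT^3)$ variables and constraints, for $N$ installations and $T$ periods. Fixed costs, charged in every period in which an order may occur, make it a mixed-integer program. An optimal policy re-solves a deterministic plan for a modified demand in each period and has a state-dependent base-stock form. Affine policies can be infeasible where this policy is feasible. For series and assembly systems without fixed costs or stock limits, the corresponding problem with known demand mean and covariance is a semidefinite program. Finally, with one warehouse and time-varying capacities and stock limits, the problem becomes PSPACE-hard under the worst case of the total cost or under limits on installation stock, and coNP-hard when stores share a budget of uncertainty.

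## 1. Introduction

Clark and Scarf (1960) found the optimal policy for a series system with random demand. Their decomposition fails once a warehouse serves several stores, because the way stock is divided among the stores then matters. Order capacities are a second obstacle, already difficult with two echelons (Parker and Kapuscinski 2004). Recent theory for stochastic distribution systems therefore offers approximation guarantees, such as the factor 5/2 of Hu (2026) for one warehouse and many retailers.

Bertsimas and Thiele (2006) proposed replacing the demand distribution by the budgets of uncertainty of Bertsimas and Sim (2004). They obtained two results for capacitated trees. The robust problem is a linear program, or a mixed-integer program if there are fixed costs. Its solution is the nominal solution for a modified demand. Both results concern orders chosen at time 0. Such a plan must absorb the whole cumulative forecast error, so its safety margins grow with the horizon. Their network experiments re-solve the model in every period, but their theorems do not say what the best feedback policy is, or whether it can be computed.

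Later work has mostly approached feedback by restricting the policy. Ben-Tal et al. (2004) introduced affine rules, Ben-Tal et al. (2009) applied them to multi-echelon systems, Chen and Zhang (2009) enlarged them by lifting, and Lu and Sturt (2022) proved sparsity results for them. Affine rules are optimal at a single station with interval demand (Bertsimas et al. 2010; see also Iancu et al. 2013). Bienstock and Özbay (2008) compute robust base-stock levels for a single station. Exact methods for networks rely on dynamic programming over polyhedral value functions (Laumanns and Lefeber 2006, Georghiou et al. 2019) and have no polynomial running-time bound. General adjustable linear problems are coNP-complete with only two stages (see Poss et al. 2026).

Two other lines of work are close to ours. Keeping a state within bounds against set-valued disturbances is the target-tube problem of Bertsekas and Rhodes (1971). Blanchini et al. (1997) give exact conditions for it in storage networks whose demand bounds do not link different periods. Guaranteed-service models (Graves and Willems 2000, Graves and Schoenmeyr 2016) allow bounds that do link periods, but optimize within a prescribed class of base-stock policies. We know of no earlier exact polynomial-time method that optimizes over all policies on a capacitated distribution tree with budgets of uncertainty.

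This paper gives one. We keep the criterion of Bertsimas and Thiele, which adds up the worst cases of the individual cost terms. It is more conservative than the worst case of the total cost (Gorissen and den Hertog 2013, Ardestani-Jaafari and Delage 2016). We also keep their echelon costs and their separate uncertainty set for each store. The network may be any distribution or assembly system with unique directed paths and no choice of supplier. Under these assumptions, we prove the following.

1. For polytopal demand sets, the problem over all nonanticipative policies is a linear program of polynomial size. With fixed costs it is a mixed-integer program with the same binary variables as the nominal problem (Theorem 3.1).

2. An optimal policy re-solves a deterministic plan for a modified demand in each period. It has a state-dependent base-stock form and never has to ration stock (Theorem 3.2). If limits on echelon stock are prescribed, the same rule minimizes every cumulative order in every scenario (Corollary 3.3).

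3. Without fixed costs, the method also optimizes affine bounds on the cost terms over all policies (Theorem 4.1). With a single store and no stock limits, it solves the term-by-term problem in which only the mean and covariance of demand are known (Theorem 4.2).

4. With time-varying capacities and stock limits, tractability is lost if we use the worst case of the total cost, limit installation stock, or pool the stores' budgets (Theorem 5.1).

Two ideas are borrowed. Inequalities with a single variable on the larger side have a least solution (Cottle and Veinott 1972); this is the as-late-as-possible schedule of material requirements planning. Propagating constraints that record when information arrives is familiar from temporal networks (Morris et al. 2001). The new step is to show that each obstruction to a feedback policy involves only two scenarios per store, and that a recursion which remembers one extra time index searches all obstructions.

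**Structure of the Paper.** Section 2 characterizes when a policy can keep cumulative orders between given bounds. Section 3 solves the robust network problem, and §4 treats two other cost criteria. Section 5 proves the hardness results, and §6 concludes.

## 2. The Closed-Loop Approach

### 2.1. Network and Uncertainty Structure

The $N$ installations form an acyclic directed graph. Each unit ordered by an installation uses one unit from every one of its predecessors. Installations without predecessors buy from outside. Demand occurs at the sinks, which we also call stores. Let $N(k)$ be the set of successors of $k$ and $O(k)$ the set of sinks reachable from $k$, with $O(s)=\{s\}$ for a sink $s$.

**Assumption 1.** There is at most one directed path between any two installations.

This covers series systems, distribution trees, assembly trees, and two-level systems in which products share components in any pattern. It implies that, when $k$ is not a sink, the sets $O(j)$, $j\in N(k)$, partition $O(k)$.

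The demand sequence of sink $s$ is $w_s=(w_s(0),\dots,w_s(T-1))$.

**Assumption 2.** The set of demand scenarios is a product $\mathcal W=\prod_s\mathcal W_s$ of nonempty sets $\mathcal W_s\subseteq\mathbb R^T$.

Each $\mathcal W_s$ may link the periods in any way. We write $w\sim_\theta w'$ if two scenarios agree in all periods before $\theta$, and use the same notation for a single sink. For $\theta\le0$ the relation always holds.

Let $U_k(\tau)$ be the total quantity ordered by $k$ in periods $0,\dots,\tau$, with $U_k(-1)=0$. Orders are placed before the demand of the period is seen. A *policy* is thus a family of real functions $U_k(\tau;\cdot)$ on $\mathcal W$ such that $U_k(\tau;w)=U_k(\tau;w')$ whenever $w\sim_\tau w'$. An installation may use the demand history of the whole network.

An order of $k$ arrives after $L_k\ge0$ periods and can be passed on in the following period. Write $\langle t\rangle=\max(t,-1)$. In every scenario, and for $0\le t\le T-1$, we require

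$$U_k(t)\ge U_k(t-1),\tag{1}$$

$$U_k(t-1)\ge U_k(t)-d_k(t),\tag{2}$$

$$U_k(\langle t-L_k-1\rangle)\ge\sum_{j\in N(k)}U_j(t)-b_k(t)\qquad(k\text{ not a sink}).\tag{3}$$

Here $d_k(t)\ge0$ is a finite order capacity. The constant $b_k(t)\ge0$ is the amount that $k$ can release by period $t$ from its initial stock and from orders placed before time 0. With $L_k=0$ and $b_k(t)$ equal to the initial stock, (3) is the coupling constraint of Bertsimas and Thiele.

We call $v=(k,\tau)$, $-1\le\tau\le T-1$, a *decision*, and put $\tau(v)=\tau$ and $O(v)=O(k)$. Each of (1)–(3) has the form

$$U_v\ge\sum_{u\in B}U_u-\kappa,\tag{4}$$

where $\kappa\ge0$ and the sets $O(u)$, $u\in B$, partition $O(v)$. We call $(v,B,\kappa)$ a *rule* for $v$.

**Definition 2.1 (Floors and Ceilings).** A *floor* $f$ and a *ceiling* $g$ on a decision $v$ are, respectively, requirements of the form

$$U_v(w)\ge r_f+\sum_{s\in O(v)}R_{fs}(w_s),\qquad U_v(w)\le q_g+\sum_{s\in O(v)}Q_{gs}(w_s)\qquad\forall w\in\mathcal W,$$

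with real constants $r_f,q_g$ and real functions $R_{fs},Q_{gs}$.

In the rest of this section, finitely many floors and ceilings are given. They always include a floor 0 and a ceiling 0 on each decision $(k,-1)$. A policy is *admissible* if it satisfies all rules, floors and ceilings.

### 2.2. The Least Policy

The largest value that $R_{fs}$ can still take, given the demand before period $\theta$, is

$$M_{fs}(\theta;w_s)=\sup\{R_{fs}(w'_s):w'_s\in\mathcal W_s,\ w'_s\sim_\theta w_s\}\in(-\infty,+\infty].$$

This quantity is nonincreasing in $\theta$. Because the relations $\sim_\theta$ are nested,

$$\sup_{w'_s\sim_\tau w_s}M_{fs}(\theta;w'_s)=M_{fs}(\min(\theta,\tau);w_s).\tag{5}$$

**Definition 2.2 (Derivation).** A *derivation* $\delta$ from $v$ is a finite rooted tree whose vertices are labelled by decisions, with label $v$ at the root. Each internal vertex carries a rule $(u,B,\kappa)$ for its label $u$ and has one child for each element of $B$. Each leaf carries a floor on its label.

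The sink sets of the leaves partition $O(v)$, so each $s\in O(v)$ belongs to exactly one leaf. Let $f(s)$ be the floor at that leaf, and let $\theta(s)$ be the earliest time of a label on the path from the root to it. Let $\rho(\delta)$ be the sum of the constants $r_f$ over the leaves minus the sum of the constants $\kappa$ over the internal vertices. Define

$$\operatorname{val}_\delta(w)=\rho(\delta)+\sum_{s\in O(v)}M_{f(s)s}(\theta(s);w_s),\qquad U^*_v(w)=\sup_{\delta\text{ from }v}\operatorname{val}_\delta(w).$$

Applying (1) down to time $-1$ gives a derivation of value 0. Hence $U^*_v(w)\in[0,+\infty]$.

**Lemma 2.1 (Least Policy).** *Let Assumptions 1 and 2 hold.*

(a) *Every policy $U$ that satisfies the rules and floors has $U_v(w)\ge U^*_v(w)$ for all $v$ and $w$.*

(b) *$U^*$ satisfies the rules and floors, and $U^*_v$ depends only on the demand at the sinks in $O(v)$ before period $\tau(v)$.*

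**Proof.** (a) We show that $U_v\ge\operatorname{val}_\delta$ by induction on the height of $\delta$. Fix $w$ and let $w'\sim_{\tau(v)}w$, so that $U_v(w)=U_v(w')$.

If $\delta$ is a single leaf with floor $f$, then $U_v(w)\ge r_f+\sum_sR_{fs}(w'_s)$. By Assumption 2, the supremum over $w'$ can be taken one sink at a time. This gives the claim.

Otherwise the root carries a rule $(v,B,\kappa)$ and has subtrees $\delta_u$, $u\in B$. By (4) and the induction hypothesis,

$$U_v(w)\ge\sum_{u\in B}\operatorname{val}_{\delta_u}(w')-\kappa.$$

The sets $O(u)$ are disjoint, so each $w'_s$ with $s\in O(v)$ occurs in exactly one term $M$ on the right. We can again take the supremum one sink at a time. By (5), the result is $\operatorname{val}_\delta(w)$.

(b) The statement on dependence holds because $\theta(s)\le\tau(v)$. Single-leaf derivations give the floors. Given a rule $(v,B,\kappa)$ and derivations $\delta_u$ from each $u\in B$, join them under a root labelled $v$. No time $\theta(s)$ increases, so the new derivation has value at least $\sum_u\operatorname{val}_{\delta_u}(w)-\kappa$. Taking suprema over the $\delta_u$ gives (4). $\square$

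### 2.3. The Linear Counterpart

It remains to decide whether $U^*$ stays below the ceilings in every scenario. For a floor $f$, a ceiling $g$ and a sink $s$ that occurs in both, let

$$G_{fgs}(\theta)=\sup\{R_{fs}(w'_s)-Q_{gs}(w_s):w_s,w'_s\in\mathcal W_s,\ w_s\sim_\theta w'_s\}.\tag{6}$$

This compares two demand sequences of one store that cannot be told apart before period $\theta$.

Let $g$ be a ceiling on the decision $v_g$. Its *states* are the pairs $(v,\theta)$ that can be reached from $(v_g,\tau(v_g))$ by moves

$$(v,\theta)\to(u,\min(\theta,\tau(u))),\qquad u\in B\text{ for some rule }(v,B,\kappa).$$

Every state has $\theta\le\tau(v)$ and $O(v)\subseteq O(v_g)$. There are at most $N(T+1)^2$ states.

**Theorem 2.2 (Linear Counterpart).** *Under Assumptions 1 and 2, an admissible policy exists if and only if, for every ceiling $g$, there are real numbers $\Phi(v,\theta)$, indexed by the states of $g$, such that*

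$$\Phi(v,\theta)\ge r_f+\sum_{s\in O(v)}G_{fgs}(\theta)\qquad\text{for every floor }f\text{ on }v,\tag{7}$$

$$\Phi(v,\theta)\ge\sum_{u\in B}\Phi(u,\min(\theta,\tau(u)))-\kappa\qquad\text{for every rule }(v,B,\kappa),\tag{8}$$

$$\Phi(v_g,\tau(v_g))\le q_g.\tag{9}$$

*In that case $U^*$ is admissible.*

**Proof.** Fix $g$ and define

$$\Phi^*(v,\theta)=\sup_{\delta\text{ from }v}\Big\{\rho(\delta)+\sum_{s\in O(v)}G_{f(s)gs}\big(\min(\theta,\theta(s))\big)\Big\}\in(-\infty,+\infty].\tag{10}$$

For a single leaf, the expression in braces is the right side of (7). Suppose instead that $\delta$ joins derivations $\delta_u$ by a rule $(v,B,\kappa)$. Then the expression equals the sum over $u\in B$ of the corresponding expressions for $\delta_u$ at $(u,\min(\theta,\tau(u)))$, minus $\kappa$. It follows that $\Phi^*$ satisfies (7) and (8). By induction on the height of $\delta$, it also follows that every solution of (7) and (8) is at least $\Phi^*$.

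For a derivation $\delta$ from $v_g$, Assumption 2 and (6) give

$$\sup_{w}\Big\{\operatorname{val}_\delta(w)-\sum_sQ_{gs}(w_s)\Big\}=\rho(\delta)+\sum_sG_{f(s)gs}(\theta(s)).$$

Since $\theta(s)\le\tau(v_g)$, the supremum over $\delta$ yields

$$\sup_w\Big\{U^*_{v_g}(w)-\sum_sQ_{gs}(w_s)\Big\}=\Phi^*(v_g,\tau(v_g)).\tag{11}$$

Suppose that an admissible policy exists. By Lemma 2.1(a), $U^*$ satisfies $g$, so $\Phi^*$ satisfies (9) by (11). Because $\Phi^*>-\infty$, inequality (8) carries finiteness from the initial state to every state. Thus $\Phi^*$ is a real solution of (7)–(9).

Conversely, suppose that (7)–(9) is solvable for every $g$. Then $\Phi^*(v_g,\tau(v_g))\le q_g$, so $U^*$ satisfies every ceiling by (11). In particular $U^*_k(-1)=0$, and (2) then shows that $U^*$ is finite. By Lemma 2.1(b), it is admissible. $\square$

**Remarks.** 1. The system is linear jointly in $\Phi$, $r$, $q$ and $\kappa$. We can therefore optimize over the floors, ceilings and capacities.

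2. Suppose that all functions $R$ and $Q$ are bounded, and that several ceilings take their functions $Q_{gs}=Q_s$ from one family indexed by all sinks. Then (10) is the same for all of them. It is finite at every pair with $\theta\le\tau(v)$, because $\kappa\ge0$ and a derivation has at most one leaf per sink. These ceilings can share a single array $\Phi$, indexed by all such pairs.

Although $U^*$ is defined as a supremum over trees, it is easy to evaluate. Fix a period $t\ge0$ and a scenario $w$. Working from the sinks upward, define for $t\le\tau\le T-1$

$$P_k(\tau)=\max\Big\{U^*_k(t-1;w),\ \max_{t\le\sigma\le T-1}\Big[n_k(\sigma)-\sum_{i=\tau+1}^{\sigma}d_k(i)\Big]\Big\}.\tag{12}$$

The requirement $n_k(\sigma)$ is the largest of the following numbers:

- $r_f+\sum_{s\in O(k)}M_{fs}(t;w_s)$, for each floor $f$ on $(k,\sigma)$;
- $\sum_{j\in N(k)}P_j(\sigma+L_k+1)-b_k(\sigma+L_k+1)$, if $k$ is not a sink and $\sigma+L_k+1\le T-1$.

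Empty sums are 0 and empty maxima are $-\infty$.

**Lemma 2.3 (Replanning).** *If $U^*$ is admissible, then $U^*_k(t;w)=P_k(t)$ for every $k$.*

**Proof.** Consider the deterministic system consisting of the rules among decisions with time at least $t$, the floors on these decisions with $R_{fs}$ replaced by the number $M_{fs}(t;w_s)$, and the additional floors $U^*_j(t-1;w)$ on the decisions $(j,t)$. For given requirements $n_k$, formula (12) is the least sequence that meets them, starts at or above $U^*_k(t-1;w)$, and satisfies (1) and (2). By induction from the sinks upward, $P$ is the least solution of the system. The argument of Lemma 2.1, with no uncertainty, shows that $P_k(t)$ is the supremum of the values of its derivations from $(k,t)$.

Now take a derivation from $(k,t)$ in the original system. A branch can first drop below time $t$ only by using rule (1) from some $(j,t)$ to $(j,t-1)$. Cut each branch there, and give the new leaf $(j,t)$ the floor $U^*_j(t-1;w)$. This produces a derivation in the deterministic system, together with a removed derivation from $(j,t-1)$ at each cut. Every such combination arises in this way.

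On an uncut branch, $\theta(s)=t$. On a cut branch, $\theta(s)$ is the same as within the removed subtree. The supremum of the value of a removed subtree is $U^*_j(t-1;w)$, which is the floor that replaced it. The two suprema therefore agree. $\square$

## 3. The Network Case

### 3.1. The Robust Problem

In this section each $\mathcal W_s$ is a nonempty bounded set given as a projection of a system of linear inequalities. The main example is the budget set

$$w_s(i)=\overline W_s(i)+\widehat W_s(i)z_s(i),\qquad|z_s(i)|\le1,\qquad\sum_{i=0}^t|z_s(i)|\le\Gamma_s(t)\quad\forall t.\tag{13}$$

Budgets on sliding windows and bounds on partial sums are also allowed.

Let $S_s(t;w_s)=\sum_{i=0}^tw_s(i)$, with $S_s(-1;w_s)=0$. Unmet demand is backlogged, so the echelon stock of $k$ at the end of period $t$ is

$$X_k(t+1)=x_k(t)+U_k(\langle t-L_k\rangle)-\sum_{s\in O(k)}S_s(t;w_s).\tag{14}$$

The constant $x_k(t)$ is the initial echelon stock plus the arrivals at $k$, through period $t$, of orders placed before time 0. We allow limits $C^-_k(t)\le X_k(t+1)\le C^+_k(t)$, any of which may be absent. A policy is *feasible* if it has $U_k(-1)=0$ and satisfies (1)–(3) and these limits in every scenario.

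Given $c_k,K_k\ge0$ and $h_k,p_k>0$, the *closed-loop robust problem* is to minimize, over all feasible policies,

$$\begin{aligned}J(U)={}&\sum_kc_k\sup_wU_k(T-1)+\sum_{k,t}K_k\sup_w\mathbf 1\{U_k(t)>U_k(t-1)\}\\&+\sum_{k,t}\sup_w\max\{h_kX_k(t+1),-p_kX_k(t+1)\}.\end{aligned}\tag{15}$$

A fixed cost is thus paid for every period in which an order is placed in some scenario.

On a tree with zero lead times and sets (13), restricting $U$ to ignore demand gives the network problem of Bertsimas and Thiele (2006, §4). There is one small difference. Their worst case for period $t$ uses only the budget $\Gamma_s(t)$. Under their assumptions on the budgets, this is the exact worst case when $\widehat W_s$ is constant over time, and an upper bound otherwise.

For $-1\le t',t,\theta\le T-1$, define

$$G_s(t',t,\theta)=\max\{S_s(t';w'_s)-S_s(t;w_s):w_s,w'_s\in\mathcal W_s,\ w_s\sim_\theta w'_s\}.$$

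Each of these numbers is the value of a linear program for one store. We use them as data in the following problem:

$$\text{minimize}\quad\sum_kc_kZ_k+\sum_{k,t}\big(K_kV_k(t)+Y_k(t)\big)\tag{16}$$

subject to, for all $k$ and $0\le t\le T-1$,

$$\begin{aligned}&Y_k(t)\ge h_ku_k(t),\qquad Y_k(t)\ge-p_k\ell_k(t),\qquad V_k(t)\in\{0,1\},\\&\ell_k(t)\ge C^-_k(t),\qquad u_k(t)\le C^+_k(t),\\&\Phi_t(k,\langle t-L_k\rangle,\langle t-L_k\rangle)\le u_k(t)-x_k(t),\\&\Phi_{-1}(k,-1,-1)\le0,\qquad\Phi_{-1}(k,T-1,T-1)\le Z_k,\end{aligned}$$

and, for all $k$, $-1\le t\le T-1$ and $0\le t'\le T-1$,

$$\begin{aligned}\Phi_t(k,-1,-1)&\ge\sum_{s\in O(k)}G_s(-1,t,-1),\\\Phi_t(k,\langle t'-L_k\rangle,\theta)&\ge\ell_k(t')-x_k(t')+\sum_{s\in O(k)}G_s(t',t,\theta),\\\Phi_t(k,t',\theta)&\ge\Phi_t(k,t'-1,\min(\theta,t'-1)),\\\Phi_t(k,t'-1,\theta)&\ge\Phi_t(k,t',\theta)-d_k(t')V_k(t'),\\\Phi_t(k,\langle t'-L_k-1\rangle,\theta)&\ge\sum_{j\in N(k)}\Phi_t(j,t',\theta)-b_k(t')\qquad(k\text{ not a sink}).\end{aligned}$$

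The variable $\Phi_t(k,\tau,\theta)$ is defined for $-1\le\theta\le\tau\le T-1$. Each constraint is imposed for every $\theta$ for which its left side is defined.

**Theorem 3.1 (Exact Robust Counterpart).** *Let Assumptions 1 and 2 hold, with polytopal sets $\mathcal W_s$.*

(a) *A feasible policy exists if and only if (16) is feasible. The minimum of $J$ over all feasible policies is then attained and equals the optimal value of (16).*

(b) *Problem (16) has $O(NT^3)$ variables and constraints, and only the $NT$ variables $V_k(t)$ are binary. Without fixed costs it is a linear program, and the closed-loop robust problem is solvable in polynomial time.*

**Proof.** Fix $(\ell,u,Z,V)$. Consider policies that use the capacities $d_k(t)V_k(t)$ and satisfy

$$\ell_k(t)\le X_k(t+1)\le u_k(t),\qquad U_k(T-1)\le Z_k,\qquad U_k(-1)=0\tag{17}$$

in every scenario. By (14), these conditions are floors and ceilings whose functions have the form $S_s(t;\cdot)$, $-1\le t\le T-1$. By Remark 2 after Theorem 2.2, the ceilings with the same $t$ can share an array $\Phi_t$. The constraints of (16) that involve $\Phi$ are then exactly (7)–(9). They are solvable if and only if such a policy exists.

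Given a feasible policy $U$, let $\ell_k(t)$ and $u_k(t)$ be the infimum and supremum of $X_k(t+1)$, and let $Z_k$ be the supremum of $U_k(T-1)$. These are finite because demands and capacities are bounded. Let $V_k(t)=1$ exactly when $k$ orders in period $t$ in some scenario, and put $Y_k(t)=\max\{h_ku_k(t),-p_k\ell_k(t)\}$. These values extend to a solution of (16) with objective $J(U)$.

Conversely, a solution of (16) makes the least policy $U^*$ for (17) admissible. This policy is feasible, and each term of $J(U^*)$ is at most the corresponding term of (16). The two optimal values are therefore equal. Since $J\ge0$, problem (16) is bounded below, so it attains its minimum when it is feasible. This proves (a).

The counts in (b) follow from the index ranges. If all $K_k=0$, we may fix $V\equiv1$. $\square$

**Remark.** For the budget set (13), let $A_s(\theta,t)$ be the maximum of $\sum_{i=\max(\theta,0)}^t\widehat W_s(i)z_s(i)$. For $\theta\le\min(t,t')$,

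$$G_s(t',t,\theta)=S_s(t';\overline W_s)-S_s(t;\overline W_s)+A_s(\theta,t')+A_s(\theta,t).$$

Indeed, the common deviations before $\theta$ cancel, so the right side is an upper bound. It is attained by setting those deviations to zero and letting the two scenarios deviate in opposite directions from period $\theta$ on. The open-loop model protects against $A_s(0,t)$. The closed-loop model uses the same quantities over windows that start when a decision is made.

### 3.2. The Optimal Policy

At the start of period $t$, define the worst-case cumulative forecast and the *modified demand* by

$$\widehat S_s(i\mid t)=\max\{S_s(i;w'_s):w'_s\in\mathcal W_s,\ w'_s\sim_tw_s\},\qquad W'_s(i\mid t)=\widehat S_s(i\mid t)-\widehat S_s(i-1\mid t).$$

**Theorem 3.2 (Optimal Robust Policy).** *Under the assumptions of Theorem 3.1, let $\ell$ and $V$ come from an optimal solution of (16).*

(a) *The following policy minimizes $J$. In period $t$, take past orders as given and treat $W'(\cdot\mid t)$ as certain. Compute the least cumulative order plan that respects (1)–(3), with capacities $d_kV_k$, and keeps $X_k(i+1)\ge\ell_k(i)$ for $i\ge t+L_k$. Place the orders that this plan assigns to period $t$.*

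(b) *This policy raises the echelon inventory position of $k$ to a base-stock level if the position is below that level, and orders nothing otherwise. The level depends only on past demand in $O(k)$ and on past orders strictly downstream of $k$.*

(c) *In every scenario in $\mathcal W$, these orders are within capacity and the suppliers can fill all of them.*

**Proof.** The proof of Theorem 3.1 shows that $U^*$ is optimal. For the floors in (17), the numbers $M_{fs}(t;w_s)$ are the forecasts $\widehat S_s(\cdot\mid t)$. The plan in (a) is therefore (12), and (a) follows from Lemma 2.3.

By (12), the order in period $t$ is $\max\{0,\Lambda_k(t)-U_k(t-1)\}$, where

$$\Lambda_k(t)=\max_{\sigma\ge t}\Big[n_k(\sigma)-\sum_{i=t+1}^\sigma d_k(i)V_k(i)\Big].$$

The requirements $n_k$ involve only the forecasts for $O(k)$ and the plans of the successors of $k$. The echelon inventory position differs from $U_k(t-1)$ by a constant and by past demand in $O(k)$. This proves (b). Part (c) holds because $U^*$ satisfies (2) and (3). $\square$

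The cost parameters affect the policy only through $\ell$ and $V$. All echelons therefore plan for the same modified demand. In the open-loop solution of Bertsimas and Thiele, the modified demand of a store depends on the echelon that looks at it.

When service is imposed as a constraint, the term-by-term criterion is no longer needed.

**Corollary 3.3 (Prescribed Stock Limits).** *Under the assumptions of Theorem 3.1, suppose that a feasible policy exists. The policy of Theorem 3.2(a), run with $\ell=C^-$ and $V\equiv1$, is feasible and minimizes every $U_k(t;w)$ simultaneously. For any cost that is nondecreasing in the cumulative orders, it minimizes both the worst-case total cost and the expected total cost under every distribution on $\mathcal W$.*

**Proof.** Apply Lemma 2.1, Theorem 2.2 and Lemma 2.3 to the floors and ceilings given by $C^-$ and $C^+$. $\square$

The corollary covers, for example, constant unit purchase prices and nonnegative echelon holding costs when backlog is forbidden.

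### 3.3. Examples

**A Single Station.** Take zero lead time, zero initial stock, ample capacity and $c=K=0$. Use (13) with constants $0<\widehat W\le\overline W$ and $\Gamma(t)=\sqrt{t+1}$. Under a plan fixed at time 0, $X(t+1)$ ranges over an interval of length $2\widehat W\sqrt{t+1}$. The plan therefore costs at least

$$\frac{2ph}{p+h}\,\widehat W\sum_{t=1}^T\sqrt t.$$

Ordering up to $\overline W+\frac{p-h}{p+h}\widehat W$ costs $\frac{2ph}{p+h}\widehat W\,T$. Feedback thus improves the objective by a factor of order $\sqrt T$.

**A Series System with No Feasible Affine Policy.** Installation 2 supplies store 1, lead times are zero, and $T=6$. Demand is $1+z_1$, $1+z_2$ and $1+z_3$ in periods 0, 2 and 4, and zero otherwise, with $|z_i|\le1$ and $\sum_i|z_i|\le2$. The store starts with two units and has order capacity 2. Installation 2 starts empty and can order up to two units, in period 1 only. Impose

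$$X_2(2)\le2,\qquad X_1(4)\ge0,\qquad X_1(6)\le1.$$

These limits say that $U_2(1)\le1+z_1$, $U_1(3)\ge z_1+z_2$ and $U_1(5)\le2+z_1+z_2+z_3$. They are met if installation 2 orders $1+z_1$ in period 1 and the store orders $\max(0,z_1+z_2)$ in period 3.

Under any feasible policy, $y=U_1(5)$ satisfies

$$\max(0,z_1+z_2)\le y(z)\le\min(1+z_1,\ 2+z_1+z_2+z_3).$$

Suppose that $y=\varphi_1(z_1)+\varphi_2(z_2)+\varphi_3(z_3)$. Since $y=0$ whenever $z_1=-1$, the functions $\varphi_2$ and $\varphi_3$ are constant. This contradicts $y(0,1,0)\ge1$ and $y(0,-1,-1)\le0$. Hence no affine policy is feasible, and neither is any policy that is a sum of arbitrary functions of the individual demands.

## 4. Other Cost Criteria

In this section there are no fixed costs. Denote the cost terms by $\phi_e(w)$. Each belongs to an installation $k$ and is either $\max\{h_kX_k(t+1),-p_kX_k(t+1)\}$ or, when $c_k>0$, the purchase cost $c_kU_k(T-1)$.

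An *allowance* for term $e$ is a function $Y_e\ge\phi_e$ on $\mathcal W$. For the two kinds of terms, this inequality reads

$$-Y_e(w)/p_k\le X_k(t+1)\le Y_e(w)/h_k,\qquad U_k(T-1)\le Y_e(w)/c_k.\tag{18}$$

If $Y_e$ is a sum of functions of the individual sequences $w_s$, $s\in O(k)$, then (18) consists of floors and ceilings. Criterion (15) corresponds to constant allowances. Richer allowances give other criteria, and Lemma 2.3 still evaluates the resulting policy.

### 4.1. Affine Allowances

The number $\max_w\sum_eY_e(w)$ bounds the worst case of the total cost. With affine allowances, this bound can reflect the fact that one budget has to be spread over all periods.

**Theorem 4.1 (Affine Allowances).** *Under the assumptions of Theorem 3.1 and without fixed costs, consider minimizing $\max_w\sum_eY_e(w)$ over all feasible policies and all allowances that are affine in the demands at their own installation's sinks. This problem is equivalent to a linear program of polynomial size.*

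**Proof.** Apply Theorem 2.2 to (18) and the stock limits. In (7), replace each $G_{fgs}(\theta)$ by a new variable $\gamma$ constrained by

$$\gamma\ge R_{fs}(w'_s)-Q_{gs}(w_s)\qquad\text{for all }w_s,w'_s\in\mathcal W_s\text{ with }w_s\sim_\theta w'_s.\tag{19}$$

Solvability is unchanged, because $G$ appears only on the smaller side of (7). Constraint (19) is affine in the coefficients of the allowances and affine in $(w_s,w'_s)$, which ranges over a nonempty polytope. Linear programming duality replaces it by polynomially many linear constraints. The objective is handled in the same way. $\square$

The affinely adjustable counterpart of Ben-Tal et al. (2004) requires both the allowances and the orders to be affine. With a single store, the bound of Theorem 4.1 is therefore never larger than theirs. By the second example of §3.3, it can be finite when their problem is infeasible.

### 4.2. Known Mean and Covariance

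Bertsimas and Thiele (2006, §5.1) choose their budgets by minimizing a sum of bounds in the manner of Scarf (1958), one for each cost term. We can minimize a criterion of this kind directly over all policies.

Let there be a single store, let $\mathcal W=\mathbb R^T$, and let $\mathcal P$ be the set of all demand distributions with a given mean vector and a given positive definite covariance matrix. Define

$$J_{\mathcal P}(U)=\sum_e\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[\phi_e].$$

This bounds the expected total cost under every distribution in $\mathcal P$. Unlike their bound, it does not exploit nonnegativity of demand, though it remains valid for nonnegative demand.

**Theorem 4.2 (Known Mean and Covariance).** *Consider a network with one store that satisfies Assumption 1 and has finite order capacities, no fixed costs and no stock limits. The infimum of $J_{\mathcal P}$ over all Borel measurable feasible policies is the value of a semidefinite program of polynomial size. Each feasible solution of this program yields a policy for which $J_{\mathcal P}$ is at most the objective value.*

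**Proof.** We use the duality theorem for moment problems (Isii 1962). It states that, if the prescribed moments lie in the interior of the set of attainable moments, then

$$\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[\phi]=\inf\{\mathbb E[Y]:Y\text{ is a polynomial of degree at most 2},\ Y\ge\phi\text{ on }\mathbb R^T\}$$

for every Borel function $\phi$ of at most quadratic growth. The interior condition holds because the covariance matrix is positive definite. Each $\phi_e$ has linear growth because capacities are finite. The problem is therefore to minimize $\sum_e\mathbb E[Y_e]$ over Borel policies and quadratic allowances. This objective is a known linear function of the coefficients of the allowances.

Apply Theorem 2.2 and introduce variables $\gamma$ as in (19). Parametrize a pair $w\sim_\theta w'$ by its common beginning and its two continuations. Then (19) says that a quadratic polynomial in at most $2T$ free variables is nonnegative. This holds exactly when its homogenized coefficient matrix is positive semidefinite, which is a linear matrix inequality. All other constraints are linear.

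It remains to check that $U^*$ is Borel. Each $M_{fs}(\theta;\cdot)$ is a supremum of continuous functions, one for each continuation, and so is lower semicontinuous. Finite sums and suprema preserve this property. $\square$

## 5. Limits of the Approach

We now show that three features of the model cannot simply be dropped: the term-by-term criterion, the use of echelon stock, and the separate uncertainty sets.

**Theorem 5.1 (Hardness).** *Consider one warehouse that supplies several stores, with time-varying order capacities and stock limits and no fixed costs.*

(a) *With sets (13) and $\Gamma_s\equiv1$, it is PSPACE-hard to decide whether some feasible policy has worst-case total cost at most a given number.*

(b) *With the same sets, it is PSPACE-hard to decide feasibility if upper limits on the warehouse's own stock are allowed.*

(c) *If the stores instead share a budget $\sum_s|z_s(t)|\le1$ in each period, it is coNP-hard to decide feasibility.*

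For (a) and (b) we use the *fractional game* of a quantified formula in conjunctive normal form. Two players assign values in $[0,1]$ to the existential and universal variables, in the order of quantification. The literal $\neg x$ has value $1-x$. The existential player wins if the literal values in every clause sum to at least 1. This is a quantified linear program in the sense of Subramani (2003). The next lemma adapts the halving argument of Savitch (1970) and Stockmeyer and Meyer (1973).

**Lemma 5.2.** *Every language in PSPACE reduces in polynomial time to quantified formulas with the following property. For a yes-instance, the existential player wins the fractional game. For a no-instance, the universal player wins it using only the values 0 and 1.*

**Proof.** Encode machine configurations by $m$ bits, and let $F$ be the successor map, computed by a polynomial-size circuit of NAND gates. We may assume that the input is accepted exactly when $F^{2^m}$ maps the initial configuration to a designated final one. Use the quantifiers

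$$\exists\alpha_0,\beta_0\ \ \exists\mu_1\,\forall y_1\,\exists\alpha_1,\beta_1\ \cdots\ \exists\mu_m\,\forall y_m\,\exists\alpha_m,\beta_m\ \ \exists(\text{gate values}),$$

where $\alpha_i,\beta_i,\mu_i$ are vectors of $m$ variables. Unit clauses fix $\alpha_0$ and $\beta_0$ to the initial and final configurations. Further clauses state that

$$y_i=0\Rightarrow(\alpha_i,\beta_i)=(\alpha_{i-1},\mu_i),\qquad y_i=1\Rightarrow(\alpha_i,\beta_i)=(\mu_i,\beta_{i-1}).$$

For example, "$y=0\Rightarrow a=a'$" is written $(y\vee a\vee\neg a')\wedge(y\vee\neg a\vee a')$. When $y=0$, this forces $a=a'$ even for fractional values. Finally, clauses state that $\beta_m=F(\alpha_m)$. A gate $o=\mathrm{NAND}(a,a')$ is written $(o\vee a)\wedge(o\vee a')\wedge(\neg o\vee\neg a\vee\neg a')$. If the inputs are Boolean, these clauses force the correct Boolean output, also in the fractional game.

For a yes-instance, the choice $\mu_i=F^{2^{m-i}}(\alpha_{i-1})$ gives a winning strategy in the Boolean game. In the fractional game, the existential player plays the expected move of this strategy against independent Boolean variables with means $y_i$. This expectation depends only on earlier moves. Every clause sum is the expectation of a number that is at least 1.

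For a no-instance, the universal player takes $y_i=0$ if $\alpha_{i-1}$ is Boolean and $\mu_i\ne F^{2^{m-i}}(\alpha_{i-1})$, and $y_i=1$ otherwise. Suppose that all clauses hold at the end. By induction on $i$, the vector $\alpha_i$ is Boolean and $\beta_i\ne F^{2^{m-i}}(\alpha_i)$. For $i=m$, this contradicts the circuit clauses. $\square$

**Proof of Theorem 5.1.** (b) Take a formula from Lemma 5.2. Time is divided into rounds of two periods. Demand, and a delivery to the warehouse, occur in the first period of a round. Shipments to stores occur in the second and have zero lead time. The warehouse starts empty and has lead time $T$, so all its deliveries are fixed in advance. It must be empty at the end of every round. Every store has upper stock limit 0, so it can accept only as much as its backlog. Order capacities are 0 unless stated otherwise.

There is one store for each literal, with initial backlog 1 and no demand. A *spill store* has no demand and an initial backlog equal to the number of rounds. There are also *test stores*, which start with stock 0 and must have stock 0 at the end of every round. We use two kinds of rounds.

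- In a *choice round* for a variable $x$, one unit is delivered. The stores $x$ and $\neg x$ have capacity 1.
- In a *test round* for a set $A$ of literals, two units are delivered and one test store has demand $1+z$. That store has capacity 2. The spill store and the stores in $A$ have capacity 1.

In a test round, the test store must receive exactly $1+z$. Emptying the warehouse therefore requires sending at least $z^-=\max(-z,0)$ to the stores in $A$, and exactly $z^-$ suffices.

The rounds follow the order of quantification. An existential variable gets a choice round. A universal variable $y$ gets its own test store and two test rounds, for $\{y\}$ and $\{\neg y\}$, with deviations $z_1$ and $z_2$. At the end, one further test store has a test round for each clause. Each test store has budget 1.

Consider a yes-instance. The controller follows the winning strategy in the fractional game. In a choice round it leaves backlogs $x$ and $1-x$ at the stores $x$ and $\neg x$. For a universal variable it ships $z_1^-$ and $z_2^-$ to the two literal stores, and reads the opponent's move as $y=1-z_1^-$. Since $z_1^-+z_2^-\le1$, each literal store retains a backlog at least equal to the value of its literal.

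In the round of clause $j$, the controller divides $z_j^-$ in proportion to the values of the literals. These values sum to at least 1, so each store receives at most $z_j^-$ times its literal's value. As $\sum_jz_j^-\le1$, no backlog is exceeded. This policy is feasible.

Consider a no-instance, and suppose that some policy is feasible. Read the backlog of store $x$ after its choice round as the existential move. Let demand follow the universal player's winning strategy, with $(z_1,z_2)=(-1,0)$ for $y=0$ and $(0,-1)$ for $y=1$. Each literal store then has a backlog at most the value of its literal. Some clause therefore has total backlog below 1. Taking $z=-1$ in its round, and $z=0$ in the other clause rounds, leaves stock in the warehouse. This is a contradiction.

(a) Use the same instance without the limits on warehouse stock. Add an idle store with no demand, no shipments, no stock limit and a constant stock $H$ larger than the greatest possible total backlog. Let $c_k=0$ and $h_k=p_k=1$ for all $k$.

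Let $I$ be the warehouse's own stock, and let $X_s\le0$ be the stocks of the original stores. The warehouse's echelon stock is $I+H+\sum_sX_s\ge0$. The cost in one period is thus

$$\Big(I+H+\sum_sX_s\Big)+H-\sum_sX_s=I+2H.$$

After the first period of a round, $I$ is at least that round's delivery. The total cost is therefore at least $2HT$ plus the total quantity delivered, with equality exactly when the warehouse is empty after every round. The claim follows from (b).

(c) We reduce from exact cover by 3-sets, which is NP-complete (Garey and Johnson 1979). Identify the $3n$ elements with periods $0,\dots,3n-1$. Each triple is a store with initial stock 5, demand $1+z_s(t)$ in its three periods, and no other demand. The warehouse holds $n-1$ units and cannot order. Stores can order only in period $3n$, with capacity 1, and must then end with nonnegative stock.

A feasible policy exists exactly when

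$$\sum_s\max\Big\{0,\sum_{t\in s}z_s(t)-2\Big\}\le n-1$$

in every scenario. The left side is convex, so it is maximized at an extreme point, where each period assigns $\pm1$ to one store. Its maximum is therefore the largest number of disjoint triples. Hence a feasible policy exists if and only if there is no exact cover. $\square$

## 6. Conclusions

The two main conclusions of Bertsimas and Thiele extend from plans fixed at time 0 to all feedback policies. With echelon costs, separate uncertainty sets for the stores and a term-by-term criterion, the robust problem on a capacitated tree remains a linear program, or a mixed-integer program if there are fixed costs. An optimal policy still follows a nominal plan for a modified demand, now recomputed from the remaining uncertainty in each period. The same holds for every distribution or assembly network with unique directed paths.

Theorem 5.1 shows that each of the three modelling choices matters for this result, since changing any one of them makes the general problem hard with a single warehouse. Our results do not cover networks with a choice of supplier. They also give no approximation ratio for the worst case of the total cost or for pooled budgets, and Theorem 5.1 does not exclude such approximations.
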